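\documentclass{ifacconf}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\begin{frontmatter}

\title{A Common Flat Output for Uniformly Reachable Linearizations of Discrete-time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linearizing a flat output of a discrete-time system gives one formula that is a flat output of the linearized system along every trajectory in its domain. This paper asks whether such a formula exists when the nonlinear system is not known to be flat. We prove that, for every $N$, the linearizations that are reachable in $N$ steps at all times have a common flat output. Its coefficients, and those of its parameterization, depend smoothly on a finite window of past and future values of the trajectory, and they are time-invariant if the system is. The controllability indices need not be constant. With at least two inputs, the coefficients can be chosen rational in the Jacobian matrices of the system, without poles on the trajectories concerned. With one input this fails in general, and we give the exact condition for coefficient algebras without zero divisors. The proof extends Horrocks' theorem on unimodular rows with a monic entry, for rows of length at least three, to skew polynomials over any commutative real algebra with an automorphism.
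\end{abstract}

\end{frontmatter}

\section{Introduction}

A discrete-time system is flat if its trajectories correspond one-to-one, through finitely many forward- and backward-shifts, to freely chosen sequences, see \cite{DKS}. In \cite{KDGS} it is proved that the linearization of a flat system along a trajectory is again flat, which yields a necessary condition that can be checked one trajectory at a time. The proof gives more than that. It is carried out for the linearized equations in which the trajectory is left unspecified, and which we call the variational system. The linearized flat output is therefore a single formula, with coefficients that depend smoothly on a finite time window of the trajectory.

This raises the question whether the existence of a single formula is a stronger condition than the flatness of the individual linearizations. A common bound $N$ on the reachability horizon is clearly needed. Beyond that, the difficulty is that the controllability indices may jump from one trajectory to another, and from one time-step to the next. Flat outputs computed from a Brunovsky form become singular there. Moreover, for a time-invariant system the formula should commute with time shifts, so it cannot refer to an initial time or to a division of the time axis into blocks.

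Over a field of coefficients, controllable linear systems are flat, see \cite{Fliess}. The Brunovsky form of the variational system over the meromorphic functions in \cite{AKM} accordingly answers the question at generic points. The tests for forward- and backward-flatness of nonlinear systems in \cite{KDS} and \cite{KSS} are local and assume constant ranks. If singularities are to be excluded, the coefficients form only a ring, and the system is a matrix of skew polynomials in the shift, as in \cite{KKP}. Reachability then means that a certain module is stably free, and flatness means that it is free. The question is thus a noncommutative form of Serre's problem.

For families of time-invariant linear systems the ring is commutative, and a positive answer follows from the theorem of \cite{Horrocks} in the global form due to \cite{Quillen} and Suslin, see \cite{Lam}. For continuous-time linear systems with coefficients polynomial in time and at least two inputs, \cite{QR07} obtain flat outputs from a theorem of \cite{Stafford78} on the Weyl algebra. That algebra is simple and Noetherian, whereas the operator ring of a variational system is in general neither. Versions of the theorems of Horrocks and Quillen for skew polynomials are proved in \cite{AFL} under additional conditions on the coefficient ring. However, the classical localization at a maximal ideal is compatible with the shift only if the ideal is shift-invariant, and in our setting a trajectory defines such an ideal only if it is constant. Some restriction is unavoidable, since stably free modules of rank one over noncommutative rings often fail to be free, see \cite{Stafford85}.

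We show that only the rank-one case causes trouble. For submersive systems with at least two inputs, flatness and reachability are equivalent over every commutative real algebra of coefficients with a shift. With one input they are equivalent for smooth coefficients. For one input and coefficients without zero divisors, such as analytic functions on a connected domain, flatness holds exactly if the $n$-step reachability matrix is invertible, where $n$ is the number of states. As a consequence, there is one formula, depending only on the dimensions and on $N$, that gives a flat output of every $N$-step reachable linearization of every system. We do not claim that this output is the linearization of a nonlinear one.

Section 2 defines flatness over an algebra of coefficients. Section 3 contains the results and their proofs, and Section 4 treats an example with two inputs and an example with one input.

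\paragraph*{Notation}

The $\alpha$-th shift of a quantity $a$ is written $a_{[\alpha]}$, $\alpha\in\mathbb{Z}$, and shifts act on matrices entrywise. We write $I$ for identity matrices and $e_{i}$ for their columns. Columns over a noncommutative ring form a right module. A matrix $P$ is \emph{right invertible} over a ring if $PH=I$ for some matrix $H$ over that ring. It is \emph{completable} if $PU=(I,0)$ for some invertible $U$, that is, if it consists of the first rows of an invertible matrix. Both properties are preserved under multiplication by invertible matrices from either side.

\section{Flatness over an Algebra of Coefficients}

Consider a smooth system
\begin{equation}
x^{+}=f(k,x,u)\label{eq:sys}
\end{equation}
with $n\geq1$ states, $m\geq1$ inputs and $\mathrm{rank}(\partial_{(x,u)}f)=n$. Trajectories are defined for all $k\in\mathbb{Z}$. The variational system is
\begin{equation}
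\Delta x^{+}=A\,\Delta x+B\,\Delta u\label{eq:lin}
\end{equation}
with $A=\partial_{x}f$ and $B=\partial_{u}f$.

To say which coefficients a flat output may have, we fix a \emph{coefficient algebra}. By this we mean a commutative $\mathbb{R}$-algebra $\cA$ with unit, together with an $\mathbb{R}$-algebra automorphism $a\mapsto a_{[1]}$. Examples are all real sequences, the polynomials $\mathbb{R}[k]$, and the smooth, analytic or polynomial functions of finitely many shifts of $x$ and $u$ on a shift-invariant set of trajectories. From now on, $A$ and $B$ may be any matrices over $\cA$.

Let $\cA[\delta,\delta^{-1}]$ be the ring of finite sums $\sum a_{\alpha}\delta^{\alpha}$ with the rule $\delta a=a_{[1]}\delta$. With $\Delta w=(\Delta x,\Delta u)$, the system (\ref{eq:lin}) reads
\[
P\,\Delta w=0\,,\qquad P=(\delta I-A,\,-B)\,.
\]

\begin{defn}\label{def:flat}
The system (\ref{eq:lin}) is \emph{flat over} $\cA$, with flat output $\Delta y=\Phi\,\Delta w$, if $P$ and the $m$ rows of $\Phi$ form an invertible matrix over $\cA[\delta,\delta^{-1}]$. It is \emph{forward-flat over} $\cA$ if this holds over $\cA[\delta]$. It is \emph{backward-flat over} $\cA$ if $\delta^{-1}P$ and $\Phi$ form an invertible matrix over $\cA[\delta^{-1}]$.
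\end{defn}

If $(H,F)$ is the inverse of the matrix formed by $P$ and $\Phi$, then
\begin{equation}
PF=0\,,\quad\Phi F=I\,,\quad HP+F\Phi=I\,.\label{eq:ident}
\end{equation}
Thus $\Delta w=F\Delta y$ solves (\ref{eq:lin}) for every $\Delta y$, and each solution arises from exactly one $\Delta y$. Conversely, (\ref{eq:ident}) implies $PH=I$ and $\Phi H=0$, because $YP=0$ forces $Y=0$. The words forward and backward refer only to the shifts of $\Delta w$ and $\Delta y$. The coefficients may involve both the past and the future of the underlying trajectory.

The $N$-step reachability matrix is
\[
R_{N}=\big(B,\;AB_{[-1]},\;\ldots,\;AA_{[-1]}\cdots A_{[2-N]}B_{[1-N]}\big)\,.
\]
A linear time-varying system is called \emph{$N$-step reachable} if $\gamma=\det(R_{N}R_{N}^{T})$ is nonzero for all $k$. Every flat linear time-varying system has this property for some $N$, see Section 2 of \cite{KDGS}.

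For single-input systems we need an algebraic substitute for bump functions. It is a variant of the property that defines Gelfand rings.

\begin{defn}\label{def:cut}
The algebra $\cA$ \emph{admits cut-offs} if for all ideals with $J_{1}+\cdots+J_{l}=\cA$ there are $\rho_{1},\ldots,\rho_{l}\in\cA$ such that $\rho_{1}\cdots\rho_{l}=0$ and $J_{j}+\rho_{j}\cA=\cA$ for all $j$.
\end{defn}

Every algebra of real functions that is closed under composition with smooth maps $\mathbb{R}\to\mathbb{R}$ admits cut-offs. Indeed, write $1=\sum a_{j}$ with $a_{j}\in J_{j}$, choose a smooth $\chi$ with $\chi(0)=1$ and $\chi(t)=0$ for $t\geq1/l$, and put $\rho_{j}=\chi(a_{j})$. At each point some $a_{j}$ is at least $1/l$, so the product vanishes. Since $(1-\chi(t))/t$ is smooth, we also have $1-\rho_{j}\in J_{j}$.

\section{Flatness of the Variational System}

The aim of this section is to prove the following two theorems and to derive the common flat output from them. The right invertibility of $(A,B)$ is the submersivity condition over $\cA$. It holds automatically if some $R_{N}$ is right invertible, since $(A,B)$ is a left factor of $R_{N}$.

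\begin{thm}\label{thm:main}
Let $(A,B)$ be right invertible over a coefficient algebra $\cA$. Assume that $m\geq2$ or that $\cA$ admits cut-offs. Then the following are equivalent.
\begin{itemize}
\item[(a)] The system (\ref{eq:lin}) is flat over $\cA$.
\item[(b)] For some $N$, the matrix $R_{N}$ is right invertible over $\cA$.
\item[(c)] The system is backward-flat over $\cA$, with a flat output
\begin{equation}
\Delta y=\Delta u+\sum_{\beta=1}^{q}\big(K_{\beta}\Delta x_{[-\beta]}+L_{\beta}\Delta u_{[-\beta]}\big)\,.\label{eq:output}
\end{equation}
\end{itemize}
If these conditions hold, the system is forward-flat over $\cA$ if and only if $(A,B)$ is completable over $\cA$.
\end{thm}

\begin{thm}\label{thm:single}
Let $m=1$, let $\cA$ be an integral domain, and let $(A,B)$ be right invertible over $\cA$. Then (\ref{eq:lin}) is flat over $\cA$ if and only if $\det R_{n}$ is a unit of $\cA$.
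\end{thm}

\subsection{A Horrocks Theorem for Skew Polynomials}

To treat both time directions at once, let $\tau$ be any $\mathbb{R}$-algebra automorphism of $\cA$. Let $\cA[z]$ be the ring of polynomials with the rule $za=\tau(a)z$, and write $P(0)$ for the term of degree zero of a matrix $P$. Later, $z$ will be $\delta$ or $\delta^{-1}$.

\begin{thm}\label{thm:horrocks}
Let $P=P_{0}+P_{1}z+\cdots+P_{d}z^{d}$ be an $n\times(n+m)$ matrix that is right invertible over $\cA[z]$, and let $P_{d}$ be right invertible over $\cA$. Assume that $m\geq2$ or that $\cA$ admits cut-offs. Then $PU=P_{0}$ for an invertible matrix $U$ over $\cA[z]$ with $U(0)=I$.
\end{thm}

The proof has two parts. We complete $P$ after adjoining generic constants to $\cA$, and we show that these constants can be removed again. Being constants, they are fixed by the shift, which is why they can take the place of localization at maximal ideals.

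Let $\lambda$ be an indeterminate that commutes with $\cA$, and put $\tau(\lambda)=\lambda$. A polynomial in $\cA[\lambda]$ is \emph{primitive} if its coefficients generate the unit ideal, or equivalently, if it is nonzero modulo every maximal ideal of $\cA$. Products and shifts of primitive polynomials are primitive. They are not zero divisors, since by McCoy's theorem a zero divisor of $\cA[\lambda]$ is annihilated by a nonzero element of $\cA$. Inverting all of them gives the ring $\cA(\lambda)$ of \cite{Nagata}. It contains $\cA[\lambda]$, and $\tau$ extends to it. We put $\cA_{0}=\cA$ and $\cA_{r+1}=\cA_{r}(\lambda)$, with a new indeterminate each time.

If $\cA$ admits cut-offs, so does $\cA(\lambda)$. To see this, let ideals $J_{j}$ add up to $\cA(\lambda)$, and choose $g_{j}\in J_{j}\cap\cA[\lambda]$ with a primitive sum. The ideals of $\cA$ generated by the coefficients of the individual $g_{j}$ add up to $\cA$. Let $\rho_{j}\in\cA$ be cut-offs for them. Then $g_{j}+\lambda^{L}\rho_{j}$ is primitive for $L>\deg g_{j}$, so it is a unit in $J_{j}+\rho_{j}\cA(\lambda)$.

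We begin with the removal of the constants. The argument adapts the patching method of \cite{Quillen}, in Vaserstein's matrix form (see \cite{Lam}).

\begin{lem}\label{lem:descent}
Let $P$ be a matrix over $\cA[z]$. If $PU=P(0)$ for an invertible $U$ over $\cA(\lambda)[z]$, then the same holds with an invertible matrix over $\cA[z]$.
\end{lem}

\begin{pf}
For $c\in\cA(\lambda)$ we have $(cz)a=\tau(a)(cz)$. Hence the substitution $z\mapsto cz$ defines a ring endomorphism $\varepsilon_{c}$ of $\cA(\lambda)[z]$ that fixes $\cA(\lambda)$. Explicitly,
\[
\varepsilon_{c}(z^{j})=\pi_{j}(c)z^{j}\,,\quad\pi_{j}(c)=c\,\tau(c)\cdots\tau^{j-1}(c)\,.
\]
In particular $\varepsilon_{1}(P)=P$ and $\varepsilon_{0}(P)=P(0)$. Since $\varepsilon_{c}(P)\varepsilon_{c}(U)=P(0)$ for every $c$, we obtain
\begin{equation}
\varepsilon_{c'}(P)\,W=\varepsilon_{c}(P)\,,\quad W=\varepsilon_{c'}(U)\,\varepsilon_{c}(U^{-1})\,.\label{eq:W}
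\end{equation}

Write $U=\sum_{j=0}^{D}U_{j}z^{j}$ and $U^{-1}=\sum_{i=0}^{D}V_{i}z^{i}$. Let $g$ be a primitive common denominator of all $U_{j}$ and $V_{i}$, and put
\[
h=\prod_{i=-D}^{D}\tau^{i}(g)\,.
\]
Take $c,a\in\cA$ and $c'=c+ah$. Then
\begin{align*}
W-I & =\big(\varepsilon_{c'}(U)-\varepsilon_{c}(U)\big)\,\varepsilon_{c}(U^{-1})\\
 & =\sum_{j=1}^{D}\sum_{i=0}^{D}\big(\pi_{j}(c')-\pi_{j}(c)\big)U_{j}\,\tau^{j}\big(V_{i}\pi_{i}(c)\big)z^{i+j}\,.
\end{align*}
The denominators in the term $(j,i)$ are cleared by $g\,\tau^{j}(g)$. The difference $\pi_{j}(c')-\pi_{j}(c)$ is an $\cA[\lambda]$-linear combination of $\tau^{l}(h)$, $0\leq l<j$, and each of these is divisible by $g\,\tau^{j}(g)$. Thus $W$ has coefficients in $\cA[\lambda]$. Exchanging $c$ and $c'$ shows the same for $W^{-1}$.

We may therefore substitute a real number $\mu$ for $\lambda$ in (\ref{eq:W}), which commutes with $\tau$. It follows that for all $c,a\in\cA$ and $\mu\in\mathbb{R}$, the matrices $\varepsilon_{c+ah(\mu)}(P)$ and $\varepsilon_{c}(P)$ differ by an invertible right factor over $\cA[z]$.

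By interpolation, the coefficients of $h$ are real linear combinations of finitely many values $h(\mu_{i})$. Since $h$ is primitive, $1=\sum a_{i}h(\mu_{i})$ with $a_{i}\in\cA$. Adding these terms one at a time leads from $c=0$ to $c=1$. \qed
\end{pf}

For the completion we first consider matrices of the form $(zI-A,-B)$ with $A,B$ over $\cA$. Define
\[
T:\cA^{n}\to\cA^{n}\,,\qquad Tv=A\,\tau^{-1}(v)\,.
\]
Because $zI-A$ is monic, every column over $\cA[z]$ is congruent modulo $(zI-A)\cA[z]^{n}$ to a unique remainder in $\cA^{n}$. The identity
\begin{equation}
(zI-A)\,\tau^{-1}(v)=vz-Tv\label{eq:rem}
\end{equation}
shows that $vz^{j}a$ has the remainder $(T^{j}v)a$. Consequently, $(zI-A,-B)$ is right invertible over $\cA[z]$ if and only if, for some $N$, the columns $b_{1},\ldots,b_{m}$ of $B$ satisfy
\begin{equation}
\mathrm{span}_{\cA}\{T^{j}b_{i}:\,1\leq i\leq m,\ 0\leq j<N\}=\cA^{n}\,.\label{eq:span}
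\end{equation}
For $z=\delta$, these vectors are the columns of $R_{N}$.

\begin{lem}\label{lem:generic}
Assume that $m\geq2$ or that $\cA$ admits cut-offs. If $(zI-A,-B)$ is right invertible over $\cA[z]$, then it is completable over $\cA_{r}[z]$ for some $r$.
\end{lem}

\begin{pf}
We use induction on $n$, for all algebras simultaneously. For $n=0$ there is nothing to prove. Let $n\geq1$, and fix $N$ as in (\ref{eq:span}).

By invertible column operations, $B$ can be replaced by the remainder of $BE$, where $E$ is any invertible $m\times m$ matrix over $\cA[\lambda][z]$. We first choose $E$ so that the new first column $b\in\cA[\lambda]^{n}$ has the following property:
\begin{itemize}
\item[($*$)] The coefficients of all entries of $b$ together generate the unit ideal of $\cA$.
\end{itemize}

\emph{The case $m\geq2$.} Add $\lambda^{N}b_{1}$ to the last column. Then add to the first column, for $i=2,\ldots,m$, the $i$-th column multiplied from the right by $\sum_{j<N}z^{j}\lambda^{iN+j}$. These are elementary operations, and the remainder of the first column is
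\[
b=b_{1}+\sum_{j=0}^{N-1}\Big(\sum_{i=2}^{m}\lambda^{iN+j}T^{j}b_{i}+\lambda^{(m+1)N+j}T^{j}b_{1}\Big)\,.
\]
All exponents are distinct, so (\ref{eq:span}) gives ($*$).

\emph{The case $m=1$.} Let $J$ be the ideal generated by the entries of $b_{1}$. We have
\begin{equation}
T^{j}b_{1}=M_{j}\,\tau^{-j}(b_{1})\,,\quad M_{j}=A\,\tau^{-1}(A)\cdots\tau^{1-j}(A)\,,\label{eq:Mj}
\end{equation}
with $M_{0}=I$, so (\ref{eq:span}) gives $\sum_{j<N}\tau^{-j}(J)=\cA$. Take cut-offs $\rho_{0},\ldots,\rho_{N-1}$ for these ideals and put $\rho=\prod_{j}\tau^{j}(\rho_{j})$. Each factor is a unit modulo $J$, and $\tau^{-j}(\rho)$ is a multiple of $\rho_{j}$. Hence
\[
J+\rho\cA=\cA\,,\qquad\rho\,\tau^{-1}(\rho)\cdots\tau^{1-N}(\rho)=0\,.
\]
The second relation implies $(z\rho)^{N}=0$. Therefore $E=\sum_{j<N}\lambda^{j}(z\rho)^{j}$ is invertible, with inverse $1-\lambda z\rho$. The remainder of $b_{1}E$ is
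\[
b=\sum_{j=0}^{N-1}\lambda^{j}\Big(\prod_{i=0}^{j-1}\tau^{-i}(\rho)\Big)T^{j}b_{1}\,.
\]
Let $\mathfrak{m}$ be a maximal ideal of $\cA$, and let $j<N$ be minimal with $\tau^{-j}(J)\not\subset\mathfrak{m}$. For $i<j$ we then have $\tau^{-i}(\rho)\notin\mathfrak{m}$ and $T^{i}b_{1}\equiv0$ modulo $\mathfrak{m}$. For $i\geq j$, the vector $T^{i}b_{1}$ lies in the image of $M_{j}$. By (\ref{eq:span}), $M_{j}$ is thus invertible modulo $\mathfrak{m}$, and (\ref{eq:Mj}) gives $T^{j}b_{1}\not\equiv0$. So the coefficient of $\lambda^{j}$ in $b$ is nonzero modulo $\mathfrak{m}$, which proves ($*$).

\emph{Removal of one state.} Let $L$ exceed the degree of $b$ in $\lambda$. Adding $\lambda^{(i-1)L}$ times the $i$-th entry of $b$ to the first entry, for $i=2,\ldots,n$, produces a primitive polynomial by ($*$). Hence $Gb=e_{1}$ for an invertible matrix $G$ over $\cA(\lambda)$. Multiplication by $G$ from the left and by $\mathrm{diag}(\tau^{-1}(G^{-1}),I)$ from the right preserves the form of the matrix, which becomes
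\[
\begin{bmatrix}z-A_{11} & -A_{12} & -1 & -B_{12}\\
-A_{21} & zI-A_{22} & 0 & -B_{22}
\end{bmatrix}
\]
with new blocks over $\cA(\lambda)$. Using the third block column to clear the first row, and reordering the columns, we arrive at $\mathrm{diag}(-1,P')$ with
\[
P'=\big(zI-A_{22},\,-(A_{21},B_{22})\big)\,.
\]
This matrix is right invertible and has the same form, with $n-1$ states and again $m$ inputs. The assumption of the lemma carries over to $\cA(\lambda)$, so the induction hypothesis applies. \qed
\end{pf}

\emph{Proof of Theorem \ref{thm:horrocks}.} We may assume $d\geq1$. First, $P_{d}$ is completable over some $\cA_{r}$. Indeed, adding $\lambda^{j-1}$ times the $j$-th column to the first one, for all $j\geq2$, makes the upper left entry primitive. Its row and column can then be cleared over $\cA(\lambda)$, and the step can be repeated with the remaining block.

After multiplying $P$ from the right by an invertible matrix over $\cA_{r}$, we thus obtain a matrix $(Q_{1},Q_{2})$ where $Q_{1}$ is square and monic of degree $d$. The module
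\[
X=\cA_{r}[z]^{n}/Q_{1}\cA_{r}[z]^{n}
\]
is free over $\cA_{r}$, with basis $e_{i}z^{j}$, $0\leq j<d$. In this basis, right multiplication by $z$ has the form $v\mapsto\tilde{A}\tau^{-1}(v)$. Let $-\tilde{B}$ contain the coordinates of the columns of $Q_{2}$, and put $\tilde{P}=(zI-\tilde{A},-\tilde{B})$. These $m$ columns generate $X$ over $\cA_{r}[z]$, so $\tilde{P}$ is right invertible by (\ref{eq:span}).

The monic matrices $Q_{1}$ and $zI-\tilde{A}$ are injective. Projection onto the last $m$ entries therefore identifies the kernels of both $(Q_{1},Q_{2})$ and $\tilde{P}$ with the module of relations among these generators of $X$. This remains true when $r$ is increased. By Lemma \ref{lem:generic}, for large $r$ the kernel of $P$ has a basis of $m$ columns. Placed after a right inverse of $P$, they form an invertible matrix $U$ over $\cA_{r}[z]$ with $PU=(I,0)$.

Setting $z=0$ shows that $P\,U\,U(0)^{-1}=P_{0}$. Applying Lemma \ref{lem:descent} $r$ times gives an invertible $U'$ over $\cA[z]$ with $PU'=P_{0}$. Then also $P_{0}U'(0)=P_{0}$, so $U'U'(0)^{-1}$ has the required properties. \qed

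\subsection{Flatness and Reachability}

We need one more observation. Suppose that a matrix $M$ over $\cA[z]$ is right invertible over $\cA[z,z^{-1}]$ and that $M(0)$ is right invertible over $\cA$. Then $M$ is right invertible over $\cA[z]$. Indeed, there are polynomial matrices with $MH_{1}=z^{l}I$, $MH_{0}=I-zY$ and $(zY)^{l}=z^{l}Y'$, and hence
\begin{equation}
M\Big(H_{0}\sum_{j=0}^{l-1}(zY)^{j}+H_{1}Y'\Big)=I\,.\label{eq:laurent}
\end{equation}

\emph{Proof of Theorem \ref{thm:main}.} If (a) holds, then $P$ is right invertible over $\cA[\delta,\delta^{-1}]$. Since $P(0)=-(A,B)$, it is right invertible over $\cA[\delta]$ by (\ref{eq:laurent}), and (\ref{eq:span}) gives (b). This step does not use the assumption on $m$ or on cut-offs.

If (b) holds, then $P$ is right invertible over $\cA[\delta]$. Therefore
\[
\delta^{-1}P=(I,0)-(A_{[-1]},B_{[-1]})\,\delta^{-1}
\]
is right invertible over $\cA[\delta,\delta^{-1}]$, and by (\ref{eq:laurent}) with $z=\delta^{-1}$ also over $\cA[\delta^{-1}]$. Its leading coefficient is right invertible. Theorem \ref{thm:horrocks} gives an invertible $U$ over $\cA[\delta^{-1}]$ with $\delta^{-1}PU=(I,0)$ and $U(0)=I$. The first $n$ rows of $U^{-1}$ are $\delta^{-1}P$, and the remaining rows $\Phi$ satisfy $\Phi(0)=(0,I)$. This is (c), and (c) clearly implies (a).

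Finally, under (b), Theorem \ref{thm:horrocks} with $z=\delta$ gives $PU=-(A,B)$ for an invertible $U$ over $\cA[\delta]$. So $P$ is completable over $\cA[\delta]$ if $(A,B)$ is completable over $\cA$. The converse follows by setting $\delta=0$. \qed

The last condition of Theorem \ref{thm:main} asks for a global version of the variables $\Delta\zeta$ that are used in \cite{KDGS} to describe the past of a trajectory. It does not follow from (b). Let $\cA$ consist of the smooth functions on two copies of the sphere $S^{2}$, exchanged by the shift, and let $n=1$, $m=2$. Take for the row $(A,B)$ the position vector on the first copy and $(0,1,0)$ on the second. Then $R_{2}$ vanishes nowhere, but a completion of $(A,B)$ would give a nowhere vanishing tangent vector field on $S^{2}$.

\emph{Proof of Theorem \ref{thm:single}.} Suppose that $R_{n}=(B,TB,\ldots,T^{n-1}B)$ is invertible, which is the classical case of the controller form. By (\ref{eq:rem}), the matrix $R_{n}^{-1}P\,\mathrm{diag}((R_{n})_{[-1]},1)$ contains the columns $-e_{1}$ and $e_{j}\delta-e_{j+1}$, $1\leq j<n$. They form an invertible triangular matrix, so $P$ is completable.

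Conversely, let the system be flat, with parameterization $F=(F_{x},F_{u})$. After shifting the flat output, we may assume that the lowest power of $\delta$ in the column $F$ is $0$. Let $d$ be the highest one. From $(\delta I-A)F_{x}=BF_{u}$ we see that $F_{x}$ has degree less than $d$. Thus $F_{u}=\sum_{j=0}^{d}\delta^{j}c_{j}$ with $c_{d}\neq0$, and taking remainders gives
\begin{equation}
\sum_{j=0}^{d}(T^{j}B)\,c_{j}=0\,.\label{eq:relation}
\end{equation}
In the other direction, every relation $\sum_{j=0}^{l}(T^{j}B)c_{j}'=0$ gives a column $v$ over $\cA[\delta]$ of degree at most $l$, with $Pv=0$ and last entry $\sum\delta^{j}c_{j}'$. By (\ref{eq:ident}), $v=F\,(\Phi v)$, where $\Phi v$ is a scalar operator. Since $\cA$ is a domain, highest powers add in this product, and so do lowest powers.

We use this twice. The $n+1$ vectors $B,\ldots,T^{n}B$ satisfy a nontrivial relation, so $d\leq n$. Moreover, condition (b) holds by the first step of the preceding proof, so there is a relation with $l=N$ and $c_{N}'=1$. Then $F_{u}\,(\Phi v)$ is monic, and $c_{d}$ is a unit. By (\ref{eq:relation}), the span of $B,\ldots,T^{d-1}B$ is invariant under $T$, so it equals $\cA^{n}$ by (b). As $d\leq n$, the matrix $R_{n}$ is invertible. \qed

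\subsection{One Formula for All Trajectories}

Fix $n$, $m$ and $N$ with $Nm\geq n$, and let $\cS_{N}$ be the nonempty set of all $N$-step reachable sequences $(A(k),B(k))_{k\in\mathbb{Z}}$. We regard the entries of
\begin{equation}
A_{[\alpha]}\,,\quad B_{[\alpha]}\,,\quad1/\gamma_{[\alpha]}\,,\qquad\alpha\in\mathbb{Z}\,,\label{eq:generators}
\end{equation}
as functions on $\cS_{N}$, by evaluation at $k=\alpha$. Let $\cA^{\mathrm{pol}}$ and $\cA^{\infty}$ consist of the polynomials and of the smooth functions, respectively, in finitely many of these entries. Both are coefficient algebras.

Evaluation on the time shifts of a given element of $\cS_{N}$ maps these algebras to real sequences and respects sums, products and shifts. A flat output over $\cA^{\mathrm{pol}}$ or $\cA^{\infty}$ is therefore a formula, independent of $k$, that is valid for every $N$-step reachable system. The same holds for its parameterization.

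\begin{cor}\label{cor:universal}
The system (\ref{eq:lin}) has a backward-flat output (\ref{eq:output}) over $\cA^{\infty}$. If $m\geq2$, it has one over $\cA^{\mathrm{pol}}$. If $m=1$ and $N>n$, it is not flat over $\cA^{\mathrm{pol}}$.
\end{cor}

\begin{pf}
The right inverse $R_{N}^{T}(R_{N}R_{N}^{T})^{-1}$ has entries in $\cA^{\mathrm{pol}}$, and $\cA^{\infty}$ admits cut-offs. Theorem \ref{thm:main} gives the first two claims.

Every sequence whose entries are algebraically independent over $\mathbb{Q}$ lies in $\cS_{N}$. The finite windows of such sequences are dense, so no nonzero polynomial vanishes on $\cS_{N}$. Hence $\cA^{\mathrm{pol}}$ is a localization of a polynomial ring, and thus a domain. Now let $m=1$ and $N>n$. Take $A(k)=\mathrm{diag}(1,\ldots,n)$, $B(k)=(1,\ldots,1)^{T}$ for $k\neq0$, and $B(0)=0$. Each $R_{n+1}(k)$ contains a generalized Vandermonde matrix with distinct positive nodes, so this sequence lies in $\cS_{N}$. But $\det R_{n}(0)=0$. Thus $\det R_{n}$ is not a unit, and Theorem \ref{thm:single} applies. \qed
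\end{pf}

We can now answer the question of the introduction. Let $\cT_{N}$ be the set of trajectories of (\ref{eq:sys}) along which the linearization is $N$-step reachable. Every trajectory with a flat linearization belongs to some $\cT_{N}$. Substituting $A=\partial_{x}f$ and $B=\partial_{u}f$ in Corollary \ref{cor:universal} gives the following.

\begin{cor}\label{cor:nonlinear}
For every $N$, there is one expression (\ref{eq:output}) that is a flat output of the linearization of (\ref{eq:sys}) along every trajectory in $\cT_{N}$. Its coefficients, and those of its parameterization, depend smoothly on a time window of the trajectory. They depend explicitly on $k$ only if $f$ does. The window and the number of shifts are bounded in terms of $n$, $m$ and $N$. For $m\geq2$, the coefficients can be chosen rational in the shifts of $\partial_{(x,u)}f$, without poles on $\cT_{N}$.
\end{cor}

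If $m\geq2$, $f$ is polynomial, and $R_{N}$ has rank $n$ even for all complex values of $k,x_{[1-N]},u_{[1-N]},\ldots,u$, then no denominators are needed. In this case the Nullstellensatz provides a polynomial right inverse of $R_{N}$, and Theorem \ref{thm:main} applies to the polynomial functions of $k$ and of the trajectory.

The result also yields flat outputs for a class of nonlinear systems. Let a flat system with variables $v$ and flat output $y_{1}$ drive the system
\[
x^{+}=A(k,v)\,x+B(k,v)\,u+c(k,v)\,,
\]
and let $(A,B)$ be $N$-step reachable along all considered trajectories of $v$. Put $w=(x,u)$, and take $\Phi$, $H$ and $F$ from Corollary \ref{cor:universal}. The equations $Pw=c$ and $\Phi w=y_{2}$ are equivalent to $w=Hc+Fy_{2}$. So $(y_{1},y_{2})$ is a flat output of the cascade. It is valid for all $x$ and $u$ and introduces no new singularities.

\section{Examples}

The first example shows the effect of a second input, and the second one shows the difference between smooth and analytic coefficients.

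\subsection{A System with Two Inputs}

We return to the system
\[
x^{1,+}=x^{1}+u^{1},\quad x^{2,+}=x^{2}+u^{2},\quad x^{3,+}=x^{3}+u^{1}u^{2}
\]
of \cite{KDGS}, where superscripts denote components. With $s=u-u_{[-1]}$, the parameterization given there is singular as soon as $s^{1}$ vanishes at one time-step. In contrast, $\cT_{N}$ consists of all trajectories whose input is never constant over $N$ consecutive steps. In terms of
\[
\eta=\Delta x^{3}-u_{[-1]}^{2}\Delta x^{1}-u_{[-1]}^{1}\Delta x^{2}\,,
\]
the variational system consists of $\Delta u^{j}=\Delta x_{[1]}^{j}-\Delta x^{j}$, $j=1,2$, and
\begin{equation}
\eta^{+}=\eta-s^{2}\Delta x^{1}-s^{1}\Delta x^{2}\,.\label{eq:eta}
\end{equation}
On $\cT_{2}$ we have $s\neq0$, and $(\eta,\,s^{1}\Delta x^{1}-s^{2}\Delta x^{2})$ is a flat output. For $N\geq3$, the set $\cT_{N}$ contains trajectories along which the rank of $R_{2}$ jumps, so that no Brunovsky form exists. Corollary \ref{cor:nonlinear} nevertheless gives one rational, time-invariant flat output on all of $\cT_{N}$.

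For instance, the input $u=(\tfrac{1}{2}k(k+1),0)$ gives a trajectory in $\cT_{3}$ with $s=(k,0)$. Regarded as a system with the single input $\Delta x^{2}$, equation (\ref{eq:eta}) satisfies condition (b) over $\mathbb{R}[k]$. By Theorem \ref{thm:single} it is not flat over $\mathbb{R}[k]$, since $k$ is not a unit. The complete system has the flat output
\[
\Delta y^{1}=\eta+(k-1)\Delta x^{1}\,,\qquad\Delta y^{2}=\Delta x^{2}-\Delta u^{1}\,.
\]
Indeed,
\[
\Delta x^{1}=\Delta y_{[1]}^{1}-\Delta y^{1}+k\,\Delta y^{2}\,,
\]
and $\Delta u^{1}$, $\Delta x^{2}$, $\Delta u^{2}$, $\eta$, $\Delta x^{3}$ follow in this order without any division. The formula is short because $\Delta x^{1}$ drops out of (\ref{eq:eta}) along this trajectory, so the device of \cite{QR05} for an unused input applies. Theorem \ref{thm:main} does not require an unused input.

\subsection{A System with One Input}

Consider the scalar system
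\[
x^{+}=1+x+x^{2}u\,,
\]
where superscripts now denote powers. Here $A=1+2xu$ and $B=x^{2}$. If $x=0$, then $A=1$ and $x_{[-1]}\neq0$. Hence every trajectory lies in $\cT_{2}$, and every linearization is flat.

Let $\cA$ consist of the real analytic functions of $x_{[-l]},u_{[-l]},\ldots,u_{[l]}$, with $l$ arbitrary. Since $f$ is surjective, all values of these arguments occur along trajectories, so $\cA$ is a domain. As $\det R_{1}=x^{2}$ is not a unit, Theorem \ref{thm:single} shows that the variational system is not flat over $\cA$.

A smooth flat output exists by Corollary \ref{cor:nonlinear}, and here one can be written down directly. Let $\chi$ be smooth, equal to $1$ near $0$, and zero outside $(-\tfrac{1}{2},\tfrac{1}{2})$. Put $\rho=\chi(x)\chi(x+x^{2}u)$. Then $\rho=1$ near the line $x=0$. Moreover, $\rho\neq0$ implies $x^{+}>\tfrac{1}{2}$, so $\rho\,\rho_{[1]}=0$. The output
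\[
\Delta y=\Delta u+\frac{1-\rho}{x^{2}}\,A\,\Delta x
\]
has smooth coefficients and turns the variational system into $\Delta x^{+}=\rho A\,\Delta x+B\,\Delta y$. Using this equation twice gives the parameterization
\[
\Delta x=B_{[-1]}\Delta y_{[-1]}+(\rho A)_{[-1]}B_{[-2]}\Delta y_{[-2]}\,,
\]
which is valid along every trajectory.

\section{Conclusion}

The linearizations of a discrete-time system that are reachable within a fixed number of steps share a flat output with smooth coefficients. For two or more inputs, the coefficients can be chosen rational in the Jacobian matrices of the system. Apart from the common horizon, requiring one smooth formula thus adds nothing to the necessary condition of \cite{KDGS}, whereas requiring an analytic one is a real restriction for single-input systems. The number of shifts in our construction depends only on $n$, $m$ and $N$, but we have not tried to make it small. The proof uses the substitution $z\mapsto cz$, which is not available for a derivation, so it does not settle the corresponding continuous-time question.

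\end{document}
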